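# Graded CORL: Minimax Sample Complexity for Continuous-state Offset-dynamics Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a typed offset world, each action displaces the state by a Gaussian vector whose unknown law depends on the action and on the type of the state. We give a learner that, with probability $1-\delta$, is $\epsilon$-optimal on all but

$$O\!\left(\frac{KH^3\ln(eH)}{\epsilon^2}\Big(p+\ln\frac{K\ln(eH)}{\delta}\Big)\right)$$

timesteps. Here $K$ is the number of type–action pairs and $H=1/(1-\gamma)$. In dimension $d$, we have $p=d$ for diagonal covariances and $p=d^2$ for general ones. No bounds on the offsets or covariances are needed, and planning may be approximate. For diagonal covariances and deterministic agents we prove a lower bound of the same order, logarithms included. For general covariances, and for randomized agents, we prove lower bounds that match up to logarithmic factors.

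## 1 INTRODUCTION

An agent in a continuous world may never see the same state twice, so it can learn efficiently only if experience carries over between states. Brunskill, Leffler, Li, Littman and Roy (2008) proposed a simple model of such sharing. Every state $s\in\mathbb R^d$ has an observable type, and an action moves the agent to

$$s'=s+x,\qquad x\sim P_i=\mathcal N(\beta_i,\Sigma_i),\tag{1}$$

where $i$ is the pair formed by the type and the action. For a wheeled robot, the type might be the surface it stands on.

Their main theorem (Theorem 4.6) shows that their algorithm, CORL, has polynomial sample complexity when the covariances are diagonal. Write $K$ for the number of pairs and $H=1/(1-\gamma)$. Inserting the sample size from their proof into the framework of Strehl et al. (2006) gives

$$\tilde O\!\left(\frac{Kd^3H^6}{\epsilon^3}\cdot\frac{B^4}{\sigma_{\min}^4}\right).$$

Here $\sigma_{\min}$ is a lower bound on the noise level, and $B$ grows with the offsets, the variances, $d$ and $1/\delta$. The journal version (Brunskill et al., 2009) is the best guarantee we know for this model. It admits full covariance matrices, but it keeps the known-state analysis and depends on the size and the smallest eigenvalue of the covariances.

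We reduce the diagonal bound to $\tilde O(KdH^3/\epsilon^2)$ and obtain $\tilde O(Kd^2H^3/\epsilon^2)$ for arbitrary, possibly singular, covariances. The scale parameters disappear altogether. We then prove what are, to our knowledge, the first lower bounds for the model. For diagonal covariances and deterministic agents they fix the minimax sample complexity up to a universal constant. In particular, a factor $\ln H$ on top of $H^3$ is necessary.

## 2 A GRADED OFFSET-DYNAMICS REINFORCEMENT LEARNER

We first fix notation and then describe the learner.

### 2.1 BACKGROUND

The state space is $\mathbb R^d$, the action set $A$ is finite, and there are $N_T$ types, so $K=N_T|A|$. The type map and the reward $R(s,a)\in[0,1]$ are known Borel functions. Transitions follow Equation 1 with unknown $\beta_i$ and unknown positive semidefinite $\Sigma_i$. In the *diagonal class*, the $\Sigma_i$ are known to be diagonal and we put $p=d$. In the *full class*, they are unrestricted and $p=d^2$.

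We write $L=\ln(eH)$, and $c,C$ denote positive universal constants. The optimal discounted value is $V^*$, and $U^*=V^*/H\in[0,1]$. We write $Pf=\int f\,dP$. When the current state $s$ is understood, $PU$ means $\int U(s+x)\,P(dx)$. It is convenient to give each pair an independent *tape* of i.i.d. displacements, which are read in order as the pair is used.

### 2.2 ALGORITHM

Like R-max (Brafman & Tennenholtz, 2002), CORL treats a pair as either known or unknown. Our learner assigns it a level instead. Fix $\epsilon\in(0,H]$ and $\delta\in(0,1)$, and put

$$\alpha=\frac{\epsilon}{10H},\qquad b(\xi)=8\min\{\xi,\ \xi^2/\alpha\}.$$

The levels are the integers from $j_0=-\lfloor\log_2\alpha^{-2}\rfloor$ to $J=\lceil\log_2(8H)\rceil$. Level $j$ has an accuracy, an escape probability and a sample size:

$$\xi_j=\alpha2^{-j/2},\qquad q_j=\min\{1,b(\xi_j)\},\qquad n_j=\left\lceil\frac{1200}{\xi_j^2}\Big(p+\ln\frac{5K(1+|j|)^2}{\delta}\Big)\right\rceil.$$

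Note that $1/2<\xi_{j_0}^2\le1$ and $q_J\le\alpha/H$.

A pair used $n$ times has the largest level $j$ with $n_j\le n$. Its escape probability is then $q=q_j$. Its estimate $\hat P$ is the Gaussian with the empirical mean and covariance (divisor $n_j$) of its first $n_j$ displacements. In the diagonal class, only the diagonal of the covariance is kept. A pair with no level is *unknown* and has $q=1$.

In the optimistic model, each pair leads with probability $q$ to an absorbing state with reward 2, and otherwise follows $\hat P$. Mixtures of this kind go back to Szita and Lőrincz (2008) and Rao and Whiteson (2012). After division by $H$, the optimal values of this model lie in $[0,2]$ and satisfy

$$\tilde Q(s,a)=\frac{R(s,a)}H+\gamma\big[2q+(1-q)\hat P\tilde U\big],\qquad \tilde U(s)=\max_a\tilde Q(s,a).\tag{2}$$

---
**Algorithm 1** Graded CORL

1. **Input:** the type map, $R$, $\gamma$, $\epsilon$, $\delta$, and the covariance class.
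2. Mark every pair unknown.
3. At each time $t$, plan in the current model (2) and take an action $a_t$ that satisfies Condition 4 of Section 4.2.
4. Store $s_{t+1}-s_t$ with the pair just used. If its level rises, recompute its $\hat P$ and $q$. Return to step 3.
---

## 3 LEARNING COMPLEXITY

We use the criterion of Kakade (2003), as Brunskill et al. do. Let $\mathcal F_t$ be the history up to and including $s_t$, and let

$$V_t^{\mathcal A}=E\Big[\sum_{k\ge0}\gamma^kr_{t+k}\,\Big|\,\mathcal F_t\Big]$$

be the value of the agent as a non-stationary policy. Time $t$ is a *mistake* if $V^*(s_t)-V_t^{\mathcal A}>\epsilon$. An agent has *sample complexity* $N$ on a class if, on every MDP in the class, it makes at most $N$ mistakes with probability at least $1-\delta$. There are no resets.

For finite MDPs, Lattimore and Hutter (2012) obtained the rate $H^3/\epsilon^2$ under this criterion by bounding the total variance of the values. Zhang et al. (2021) obtained optimal dependence on the number of states for small $\epsilon$, by charging mistakes to clipped Bellman errors. We use both ideas.

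We also use the fact that Hellinger distance controls errors in expectations through variances. Wang et al. (2024) exploit this for episodic regret, and Huang and Cheng (2026) use a trajectory-level Hellinger bound for episodic low-rank MDPs. Those results need resets and a model class of finite entropy, and our setting has neither. Bonuses that decay like $1/n$ appear in Ménard et al. (2021). Ours decays first like $1/\sqrt n$ and then like $1/n$, which keeps $\ln(1/\epsilon)$ out of the bound.

The analysis runs as follows. Proposition 4.1 shows that a slightly convex transform of the value absorbs the variance part of the model error. Lemma 4.2 gives a scale-free estimation bound. Lemmas 4.3 and 4.4 show that the model is nearly optimistic and that its excess value is paid for by escape probabilities. Lemma 4.5 turns this into a count of mistakes, which gives Theorem 4.6.

## 4 ANALYSIS

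Let $\phi(u)=u+\alpha u^2$. Since $\alpha\le1/10$, on $[0,2]$ this function is increasing, convex, 2-Lipschitz and at most 3.

### 4.1 MODEL ACCURACY

We measure model error by the Hellinger distance $h$, where $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Proposition 4.1** *If $h(P,P')\le\xi\le1$ and $f$ takes values in $[0,2]$, then $\phi(Pf)\le P'\phi(f)+b(\xi)$.*

**Proof** Let $g=f-P'f$ and $\sigma^2=P'g^2$, so $|g|\le2$ and $\sigma\le1$. Integrate $g$ against the identity

$$dP-dP'=(\sqrt{dP}-\sqrt{dP'})^2+2\sqrt{dP'}\,(\sqrt{dP}-\sqrt{dP'}).$$

Cauchy–Schwarz gives $|Pf-P'f|\le2\xi^2+2\sigma\xi$. Since $P'\phi(f)=\phi(P'f)+\alpha\sigma^2$,

$$\phi(Pf)-P'\phi(f)\le4\xi^2+4\sigma\xi-\alpha\sigma^2\le4\xi^2+4\min\{\xi,\xi^2/\alpha\}.$$

Finally, $\xi^2\le\min\{\xi,\xi^2/\alpha\}$. □

It is well known that Gaussians can be learned at a rate independent of their scale (see Ashtiani et al., 2020). We prove the form we need.

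**Lemma 4.2** *Let $0<\xi\le1$ and $x>0$. The estimate $\hat P$ built from $n\ge1200(p+x)/\xi^2$ samples of $P$ satisfies $h(P,\hat P)\le\xi$ with probability at least $1-e^{-x}$.*

**Proof** Write the samples as $\beta+\Gamma Z_k$, where $Z_k\sim\mathcal N(0,I_r)$ and $r$ is the rank of $\Sigma$. In the diagonal class, let $\Gamma$ consist of the nonzero columns of $\Sigma^{1/2}$. The case $r=0$ is trivial.

Let $\Pi$ be the projection onto diagonal matrices in the diagonal class, and the identity otherwise. Put $W=\frac1n\sum_kZ_kZ_k^\top$ and $\hat W=\Pi(W-\bar Z\bar Z^\top)$. Then $P$ and $\hat P$ are the images of $\mathcal N(0,I)$ and $\mathcal N(\bar Z,\hat W)$ under one affine map, so it suffices to compare these two laws.

We use $z-\ln(1+z)\le z^2$ for $|z|\le1/2$. For symmetric $\Theta$ with $\|\Theta\|_F=1$, diagonalizing $\Theta$ gives

$$E\exp\{\lambda(Z^\top\Theta Z-\operatorname{tr}\Theta)\}\le e^{2\lambda^2}\qquad(|\lambda|\le1/4).\tag{3}$$

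Hence $\langle\Theta,W-I\rangle>\xi/8$ has probability at most $e^{-n\xi^2/512}$. The same bound holds for $\langle\theta,\bar Z\rangle>\xi/8$ when $\theta$ is a unit vector.

A unit sphere in dimension at most $p$ has a $\frac12$-net of at most $5^p$ points. So, except with probability $2\cdot5^pe^{-n\xi^2/512}\le e^{-x}$, both $\|\bar Z\|$ and $\|\Pi(W-I)\|_F$ are at most $\xi/4$. In that case $\|\hat W-I\|_F\le\xi/2$. Let $z_k$ be the eigenvalues of $\hat W-I$. As $h^2$ is at most the Kullback–Leibler divergence,

$$h^2\le\tfrac12\|\bar Z\|^2+\tfrac12\sum_k\big(z_k-\ln(1+z_k)\big)\le\xi^2.\qquad\square$$

Call the model *accurate* if every pair that has a level $j$ satisfies $h(P,\hat P)\le\xi_j$. Apply Lemma 4.2 to the first $n_j$ entries of each tape. Since $\sum_{j\in\mathbb Z}(1+|j|)^{-2}<5/2$, the model is accurate at all times with probability at least $1-\delta/2$.

### 4.2 PLANNING ERROR

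Let $\tilde Q_t$ and $\tilde U_t$ belong to the model at time $t$. We require only that

$$E[\tilde Q_t(s_t,a_t)\mid\mathcal F_t]\ge\tilde U_t(s_t)-\alpha/H.\tag{4}$$

This holds if the agent is greedy with respect to any uniform $\alpha/2$-approximation of the unnormalized values $H\tilde Q_t$. That tolerance has order $\epsilon(1-\gamma)$, as does the one CORL asks of fitted value iteration. With a deterministic planner, Algorithm 1 is deterministic.

Condition 4 can also be met without any smoothness. Given a simulator of an MDP with bounded rewards, sparse sampling (Kearns et al., 2002) implements a randomized policy that is $\alpha$-optimal at every state, and such a policy satisfies (4). Its number of simulator calls per step depends only on $|A|$, $\gamma$, $\alpha$ and the reward bound. Counting an evaluation of the reward or type as one operation, the cost per step is then polynomial in $d$, though exponential in $H$.

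### 4.3 APPROXIMATE REINFORCEMENT LEARNING

We now compare the model's values with the optimal values and with the agent's own.

**Lemma 4.3** *If the model is accurate, then $\tilde U\ge U^*-\alpha$.*

**Proof** Let $g=\phi(U^*)-\alpha$, so $U^*-\alpha\le g\le1$. Fix $s$ and an optimal action $a$. Convexity and $\phi(R)\le R+\alpha$ give

$$g(s)\le R(s,a)/H+\gamma\big(\phi(PU^*)-\alpha\big).$$

We claim that $\phi(PU^*)-\alpha\le2q+(1-q)\hat Pg$. This is clear if $q=1$. Otherwise $q=b(\xi_j)$, and Proposition 4.1 bounds the left side by $\hat Pg+q$. That suffices because $\hat Pg\le1$.

Thus $g\le\mathcal Tg$, where $\mathcal T$ is the Bellman operator of (2). Since $\mathcal T$ is a monotone contraction, $g\le\tilde U$. □

Define a charge $X_t\in[0,1]$ as follows. If the pair used at time $t$ is unknown, or if this use raises its level, then $X_t=1$. Otherwise $X_t=q_j$ at a level $j<J$, and $X_t=0$ at level $J$. Let $I_t$ indicate that the model at time $t$ is accurate, and put

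$$D_t=\phi(\tilde U_t(s_t))-V_t^{\mathcal A}/H,\qquad Y_t=\tfrac15I_t\,(D_t-8\alpha)_+\in[0,1].$$

**Lemma 4.4** *For every $t$, $\;Y_t\le E[X_t+\gamma Y_{t+1}\mid\mathcal F_t]$.*

**Proof** We may assume $I_t=1$. Let $E'$ denote expectation given $\mathcal F_t$ and $a_t$, which together determine $X_t$. Put

$$G_t=\phi(\tilde Q_t(s_t,a_t))-r_t/H-\gamma E'V^{\mathcal A}_{t+1}/H.$$

By (4), $D_t\le E[G_t\mid\mathcal F_t]+2\alpha/H$. It is therefore enough to prove

$$G_t+2\alpha/H-8\alpha\le5X_t+5\gamma E'Y_{t+1}.\tag{5}$$

If $X_t=1$, this follows from $G_t\le3$.

If $X_t<1$, the model does not change, so $I_{t+1}=1$. Also $q=b(\xi_j)\le X_t+\alpha/H$. The Lipschitz bound, convexity and Proposition 4.1 give, in turn,

$$\begin{aligned}\phi(\tilde Q_t(s_t,a_t))&\le\phi(r_t/H+\gamma\hat P\tilde U_t)+4q\\&\le(r_t+\alpha)/H+\gamma\phi(\hat P\tilde U_t)+4q\\&\le(r_t+\alpha)/H+\gamma P\phi(\tilde U_t)+5q.\end{aligned}$$

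Hence $G_t\le6\alpha/H+5X_t+\gamma E'D_{t+1}$. Since $8\alpha/H-8\alpha=-8\gamma\alpha$, this implies (5). □

**Lemma 4.5** *If $\sum_tX_t\le\bar X$ always, then with probability at least $1-\delta/2$,*

$$\sum_tY_t\le4H\big(\bar X\ln3+\ln(3/\delta)\big).$$

**Proof** For $x,y\in[0,1]$,

$$(4-y)3^{-x}\le4-y-2x\le4-(1+1/H)(x+\gamma y).$$

The first inequality holds at $x=0$ and $x=1$, and in between by convexity. The second uses $(1+1/H)\gamma\le1$. By Lemma 4.4,

$$E[(4-Y_{t+1})3^{-X_t}\mid\mathcal F_t]\le4-Y_t-Y_t/H\le(4-Y_t)e^{-Y_t/(4H)}.$$

So $(4-Y_t)\exp\sum_{k<t}\big(Y_k/(4H)-X_k\ln3\big)$ is a nonnegative supermartingale that starts at 4 or less. By Ville's inequality it stays below $8/\delta$ with probability at least $1-\delta/2$. Now use $4-Y_t\ge3$. □

### 4.4 APPROXIMATELY OPTIMAL REINFORCEMENT LEARNING

**Theorem 4.6** *For all $\gamma\in[0,1)$, $\epsilon\in(0,H]$ and $\delta\in(0,1)$, Algorithm 1 has sample complexity*

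$$C\,\frac{KH^3L}{\epsilon^2}\Big(p+\ln\frac{KL}{\delta}\Big),$$

*with $p=d$ on the diagonal class and $p=d^2$ on the full class.*

**Proof** Let $\Lambda=p+\ln(KL/\delta)$. We bound the total charge of one pair. Uses while it is unknown, and uses that raise its level, contribute at most $n_{j_0}+J+|j_0|+1\le CL\Lambda/\alpha$. Its other uses at a level $j<J$ contribute at most $n_{j+1}q_j$, and

$$n_{j+1}q_j\le\begin{cases}C\alpha^{-1}2^{j/2}\big(\Lambda+\ln(1+|j|)\big),&j<0,\\ C\alpha^{-1}\Lambda,&0\le j<J.\end{cases}$$

The negative levels sum to $O(\Lambda/\alpha)$, and $J=O(L)$. We may therefore take $\bar X=CKL\Lambda/\alpha$.

With probability at least $1-\delta$, the model is always accurate and the bound of Lemma 4.5 holds. At a mistake, Lemma 4.3 then gives $D_t>\epsilon/H-\alpha=9\alpha$, so $Y_t>\alpha/5$. The number of mistakes is at most $(5/\alpha)\sum_tY_t\le CKHL\Lambda/\alpha^2$. □

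## 5 LOWER BOUNDS

Throughout this section, $d\ge2$, $N_T\ge5$, $|A|\ge2$ and $\gamma\ge1/2$. We show that offset MDPs can simulate a simple game, and then we construct two hard games.

### 5.1 SETUP

A *game* has $K'=(N_T-4)|A|\ge K/5$ arms, a margin $\Delta\in(0,1]$, and finitely many instances. An instance assigns to each arm a nonsingular Gaussian law on $\mathbb R^{d-1}$. It also fixes the contents of a finite list of sealed envelopes.

At each turn, a deterministic dealer stops, publicly opens the next envelope, or makes an *offer* $(i,w,f,\mu)$ from a fixed finite set. Here $i$ is an arm, $w\le H$ is a positive integer, $f$ is a Borel function with values in $[0,1]$, and $\mu\in[\Delta,1]$. Let $x$ be a sum of $w$ independent draws from arm $i$. The offer is *good* if $Ef(x)\ge\mu+\Delta$ and *bad* if $Ef(x)\le\mu-\Delta$. A player who accepts makes $w$ draws from arms of its choice. A player who declines makes none.

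The dealer makes at most $T$ offers. It sees only the opened envelopes, the decisions and, for each acceptance, the number of draws from each arm and the sum of the $w$ draws. Outside a null set, its moves must be locally constant in these sums. The player, who may randomize, *wins with budget* $m$ if it declines no good offer and accepts at most $m$ bad ones.

**Lemma 5.1** *Let $1\le\ell\le H$ be an integer, and take a game with $\Delta=2^{16}\ell\epsilon/H$. Given $N$ and $\delta$, put $\nu=\lceil N/H\rceil+\ell$. There are offset MDPs, one for each instance, that share their reward, type map and start state and have the following properties.*

*(a) A deterministic agent with sample complexity $N$ on them yields a player that wins with budget $2N/H$, with probability at least $1-2\delta$ on every instance.*

*(b) For a randomized agent, the same holds with probability at least $1-2\delta-T\nu2^{-\ell}$. In this case all covariances can be made positive definite.*

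*The covariances are diagonal if those of the arms are.*

The construction stores data in a counter, as in Minsky (1961). It delays decisions to multiply their cost, as in Lattimore and Hutter (2012).

**Proof** *Dynamics.* Write the state as $(o,y)\in\mathbb R\times\mathbb R^{d-1}$, and start at the origin. Four types are called WAIT, STEP, GATE and HINT. The pairs of the remaining types are the arms. At GATE, the first action *passes* and the others *leave*. At the other three named types, the action is irrelevant.

An arm adds a draw from its law to $y$. HINT adds a draw from $\mathcal N(\sum_kc_k\lambda^ke_1,I)$, where the integer $c_k$ codes the contents of envelope $k$ and $1/\lambda$ is a large integer. All other moves leave $y$ unchanged.

Every move adds 1 to $o$. In addition, STEP adds $Z^{-1}$, passing a gate adds $Z^{-2}$, and arm $i$ adds $Z^{-2-i}$. The integer $Z$ exceeds the duration of the whole construction. Thus $o$ displays the time and the number of moves of each of these kinds.

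*Memory.* There are $T\nu$ rounds, plus one for each envelope. A round consists of a working phase and a copying phase, each padded with WAIT to a fixed length. The *record* of a round lists the gate and arm counts at the end of its working phase, together with $y$ rounded to a finite grid containing $0$. Number the possible records $0,\dots,F-1$.

We arrange that, at the start of each round, the base-$F$ digits of the STEP count $z$ are the earlier records. The copying phase appends the new record $e$ by using STEP until the count reaches $Fz+e$. This rule is a function of the state. Indeed, $e$ can be read from the state throughout the phase. After $u$ steps of the phase the count is $\min\{z+u,Fz+e\}$, which is strictly increasing in $z$ and so determines $z$.

During a working phase, the state therefore determines the counts within the round, the rounded starting position $\hat y$, and the dealer's move as computed from rounded data. It follows that the types and rewards below are Borel functions of the state. Wherever they are unspecified, they are WAIT and 0.

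*Envelopes.* Envelope $k$ is opened by $\lambda^{-2k-1}$ HINT moves. Their average along $e_1$ is $\sum_{m\le k}c_m\lambda^m$, up to a bias $O(\lambda^{k+1})$ and noise of standard deviation $\lambda^{k+1/2}$. So, on a fine enough grid, $c_k$ is read correctly with probability tending to 1 as $\lambda\to0$.

*Offers.* An offer is presented in successive rounds until it is accepted. It counts as declined after $\nu$ presentations without acceptance.

A presentation has $\ell$ segments of WAIT moves, each ending with a GATE move. The first segment has length $\lceil H\rceil$ and the others have length $\lceil H/\ell\rceil$, for a total of at most $3H$. Leaving at gate $k$ cancels the later gates and earns the payoff $\mu-(k-1)\Delta/(2\ell)$. Passing every gate is acceptance, and it is followed by $w$ steps in the type of arm $i$. The payoff is then $f(y-\hat y)$ if arm $i$ was used all $w$ times, and 0 otherwise.

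Beginning $\lceil4H\rceil$ steps after the start of the round, the payoff is paid as the reward on each of $H'$ consecutive steps, where $\gamma^{H'}\le\epsilon/H$.

*Precision.* There are finitely many instances and finitely many patterns of play. We can therefore choose $\lambda$, and then a large and fine grid, so that the following holds outside an event of arbitrarily small probability that depends only on the tapes. The position $y$ stays in the range of the grid, all envelopes are read correctly, and rounding changes none of the dealer's moves.

Translation of a nonsingular Gaussian is continuous in total variation. So we can also ensure that a rounding error in $\hat y$ changes $Ef$ by at most $\Delta/2$. In the next step we consider only presentations that start in the range of the grid.

*Mistakes.* Consider a time in one of the segments. Suppose that some policy's expected payoff exceeds the agent's by at least $\Delta/(8\ell)$. Since $\gamma^H\ge1/4$, the payoff carries discounted weight at least $4^{-5}H/2$. Later rewards are worth at most $\epsilon$. The gap in value is thus at least $2^{-14}H\Delta/\ell-\epsilon=3\epsilon$, and the time is a mistake.

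For a bad offer, leaving at gate $k$ beats every continuation past it by at least $\Delta/(2\ell)$ in expectation. (Using another arm cannot help, because $f\ge0$.) For a good offer, accepting and using arm $i$ is optimal within the presentation, and it beats leaving by at least $\Delta/2$. Hence, at a time in segment $k$ that is not a mistake:

- if the offer is bad, the conditional probability of passing gate $k$ is at most $1/4$;
- if the offer is good, the conditional probability of not accepting in this presentation is at most $1/4$.

Call a segment *flagged* if it contains a time that is not a mistake. The first such time is a stopping time.

Suppose that a presentation of a bad offer is accepted with fewer than $H/2$ mistakes. Then more than $\ell/2$ of its segments are flagged, and all their gates are passed. By successive conditioning, this has probability at most $4^{-\ell/2}$.

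Suppose that a good offer is declined with at most $N$ mistakes. Then at least $\ell$ of its $\nu$ first segments are flagged, and none leads to acceptance. This has probability at most $4^{-\ell}$.

These exceptions have total probability at most $T\nu2^{-\ell}$. For a deterministic agent they cannot occur. Motion through the segments is then deterministic, so the conditional probabilities above are 0 or 1. Outside the exceptions, a run with at most $N$ mistakes declines no good offer and accepts at most $2N/H$ bad ones.

*The player.* The player runs the agent in a simulated MDP, copies its decisions and passes the draws to it. If the simulated dealer ever departs from the real one, the player declines from then on. When envelope $k$ is opened, the player simulates HINT with the unknown terms $c_m\lambda^m$, $m>k$, omitted. This changes the law of the batch by a Kullback–Leibler divergence of $O(\lambda^{-2k-1}\lambda^{2k+2})=O(\lambda)$. For suitable $\lambda$ and grid, the simulation can thus be coupled to agree with the true MDP, and to follow the real dealer, with probability at least $1-\delta/2$. This proves (a) and the first claim of (b).

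*Positive definite noise.* Add independent $\mathcal N(0,\sigma^2I)$ noise to every move, and read $o$ to the nearest multiple of $Z^{-2-K'}$. The player can simulate this noise. The duration is bounded, and the unperturbed $y$ almost surely avoids the boundaries of the grid cells. So, as $\sigma\to0$, with probability tending to 1 the accumulated noise stays below $\sqrt\sigma$ and alters no reading.

Given a history with this property, the extra noise changes each expected reward in the rest of a presentation by $o(1)$, uniformly over policies. The gap $3\epsilon$ above becomes $3\epsilon-o(1)$, and the argument is unchanged for small $\sigma$. □

### 5.2 RESULTS

Summing $w$ displacements magnifies an offset by $\sqrt w$ relative to the noise. A single arm can therefore pose a new problem at each of about $\ln H$ scales $w_j=81^{j-1}$.

**Lemma 5.2** *There is a universal $c_0\in(0,1/40]$ with the following property. Let $0<\eta\le1/10$ and $\Delta=c_0\eta$. There is a family of nonsingular Gaussians on $\mathbb R^{d-1}$, indexed by digits $v_1,\dots,v_S\in\{1,\dots,M\}$ with $M$ even, such that:*

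*(i) two laws that differ only in digit $j$ satisfy $\int dP^2/dP'\le e^{4\eta^2/w_j}$;*

*(ii) from $v_1,\dots,v_{j-1}$ and a guess $u$, one can form an offer with $w=w_j$ that is good if $v_j=u$ and bad otherwise.*

*With identity covariances, any $S\le1+\log_{81}H$ is possible, with $cd\le\ln M\le d$. With general covariances, $S=1$ is possible with $cd^2\le\ln M\le d^2$.*

**Proof** By Hoeffding's inequality and greedy selection, $\{\pm k^{-1/2}\}^k$ contains at least $\max\{2,e^{k/8}\}$ vectors with pairwise inner products at most $1/2$. Discard one if necessary to make their number $M$ even.

For the first family, take such vectors $\theta_u$ with $k=d-1$, and use the law $\mathcal N(\eta\sum_j\theta_{v_j}/\sqrt{w_j},I)$. Here $\int dP^2/dP'$ is the exponential of the squared distance between the means, which gives (i).

For (ii), put $m=\eta\sum_{k<j}\theta_{v_k}/\sqrt{w_k}$ and $f(x)=\mathbf 1\{\langle\theta_u,x-w_jm\rangle>0\}$. With $\Phi$ the standard normal distribution function,

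$$Ef=\Phi\big(\eta(\langle\theta_u,\theta_{v_j}\rangle+e)\big),\qquad|e|\le\sum_{k\ge1}9^{-k}=\tfrac18.$$

This is at least $\Phi(7\eta/8)$ if $v_j=u$ and at most $\Phi(5\eta/8)$ otherwise. The two numbers differ by at least $\eta/20$, and we let $\mu$ be their midpoint.

For the second family we may assume $d\ge3$, since the first covers $d=2$. Arrange packing vectors as symmetric matrices $\Theta_u$ with zero diagonal, unit Frobenius norm and pairwise inner products at most $1/2$. Let $P_u=\mathcal N(0,\Sigma_u)$ with $\Sigma_u=I+\eta\Theta_u$. The matrix $\Xi=\Sigma_v^{-1/2}(\Sigma_u-\Sigma_v)\Sigma_v^{-1/2}$ has $\|\Xi\|_F\le2\eta/0.9$. Therefore

$$\int dP_u^2/dP_v=\det(I-\Xi^2)^{-1/2}\le e^{4\eta^2}.$$

Let $g(x)=x^\top\Theta_ux$. For $v\ne u$ we have $P_ug-P_vg\ge\eta/2$, and (3) gives $P_vg^4\le C$. Let $\bar g$ be $g$ clipped to $[-D,D]$. Since $|g-\bar g|\le g^2/D$, Cauchy–Schwarz gives

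$$|(P_u-P_v)(g-\bar g)|\le\sqrt{e^{4\eta^2}-1}\,\sqrt C/D\le\eta/4$$

for a large universal $D$. Take $f=\frac12+\bar g/(4D)$ and $\mu=P_uf-\eta/(32D)$. □

We will use (i) through the following consequence of Cauchy–Schwarz. Suppose that a random variable $\Psi\ge0$ depends on digit $j$ of an arm only through the first $n$ entries of that arm's tape. For any two values $u,u'$ of the digit,

$$E[\Psi\mid u]^2\le e^{4n\eta^2/w_j}\,E[\Psi^2\mid u'].\tag{6}$$

**Lemma 5.3** *Take a family from Lemma 5.2. Let $\delta'\le1/200$, $G=K'S$ and $n=\lfloor\ln(GM/\delta')/(128\eta^2)\rfloor$. There is a game with $T=G(n+M)$ in which no player wins with budget $Gn/8$ with probability at least $1-\delta'$ on every instance.*

**Proof** Give the arms independent uniform digits $v_g$, where $g=(i,j)$ ranges over arms and scales. There is one stage for each $g$, in increasing order of scale. After all the stages of scale $j$, an envelope reveals all digits of that scale.

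In stage $g$, the dealer offers the guesses $1,2,\dots,M$ in order, repeating each until it is declined. The stage ends at its $n$-th acceptance, and $\hat v_g$ denotes the guess at that moment. If the guesses run out first, then $\hat v_g=\infty$.

Call stage $(i,j)$ *light* if arm $i$ has been drawn at most $16nw_j$ times by its end. At most $2K'nw_j$ draws occur through scale $j$. So at most $G/8$ stages are not light.

Suppose that a player as in the statement exists. When it wins, $\hat v_g\le v_g$ for every $g$. The inequality is strict in at most $G/8$ stages, because each such stage has $n$ bad acceptances.

Let $E_{g,u}$ be the event that stage $g$ is light, that $\hat v_g=u$, and that $\hat v_{g'}\le v_{g'}$ in all earlier stages. Put $a_{g,u}=\Pr(E_{g,u}\mid v_g=u)$. On a win, $E_{g,v_g}$ holds for at least $3G/4$ stages, so $\frac1M\sum_{g,u}a_{g,u}\ge0.7G$. The terms with $u\le M/2$ contribute at most $G/2$. By Cauchy–Schwarz,

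$$\sum_g\sum_{u>M/2}a_{g,u}^2\ge\frac{(GM/5)^2}{GM/2}=\frac{2GM}{25}.$$

The event $E_{g,u}$ depends on $v_g$ only through the first $16nw_j$ entries of tape $i$. By (6), $\Pr(E_{g,u}\mid v_g=u')\ge e^{-64n\eta^2}a_{g,u}^2$ for every $u'$.

If $v_g\le M/2<u$ and $E_{g,u}$ holds, then $g$ is the first stage with $\hat v_g>v_g$, and the player loses. These events are disjoint over $g$ and $u$. Therefore

$$\delta'\ge\frac12e^{-64n\eta^2}\cdot\frac{2GM}{25}\ge\frac{\sqrt{GM\delta'}}{25}.$$

This says that $GM/\delta'\le625$, whereas $GM/\delta'\ge800$. □

That game has exponentially many offers in $p$, so a randomized agent could learn from very rare experiments that cause no mistakes. The next game is short. Its envelopes point to the true digit in the manner of correlated sampling (Braverman & Rao, 2011), but they are usually false leads.

**Lemma 5.4** *Take a family from Lemma 5.2 with $S=1$ and $M\ge810^4$. Let $n=\lfloor\ln M/(80\eta^2)\rfloor$ and $G=K'n$. There is a game with $T=810G$ in which no player wins with budget $G/4$ with probability at least $19/20$ on every instance.*

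**Proof** Each arm $i$ has a digit $v_i$ and is assigned $n$ stages. Each stage has $m=\lceil\log_2M\rceil$ envelopes, which contain sets $\mathcal B_1\supseteq\dots\supseteq\mathcal B_m$. Put $\mathcal B_0=\{1,\dots,M\}$.

At the start of a stage for arm $i$, the dealer computes the posterior $\pi$ of $v_i$ from the uniform prior and all past draws of that arm. Let $k(u)$ be the largest $k\in\{0,\dots,m\}$ with $2^k\pi(u)\le1/40$, or 0 if there is none. Then

$$2^{-k(u)}\le1/M+80\pi(u).\tag{7}$$

Since $\pi(u)$ is real-analytic in the draws, $k(u)$ is locally constant outside a null set.

For $k=0,\dots,m$, the dealer reveals $\mathcal B_k$ and offers each guess $u\in\mathcal B_k$ with $k(u)=k$. The offers of the stage cease at the first acceptance or after 810 offers. Any remaining envelopes are opened anyway.

Under the prior $\mathbb P_0$, the digits are independent and uniform. Each element of $\mathcal B_{k-1}$ survives into $\mathcal B_k$ with probability $1/2$, independently of everything else. The prior $\mathbb P_g$ is the same, except that in stage $g$ the true digit always survives. Under both priors, $v_i$ has law $\pi$ given the past of stage $g$.

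Suppose that a player as in the statement exists, and fix a stage $g$. Put

$$\mathcal C=\{u:u\in\mathcal B_{k(u)}\},\qquad W=\sum_{u\in\mathcal C}2^{k(u)}\pi(u).$$

Under $\mathbb P_0$, given the past, $|\mathcal C|$ has mean at most 81 by (7), while $W$ has mean 1 and variance at most $1/40$. So $|\mathcal C|\le810$ and $W\ge1/2$ with probability at least $4/5$.

Let $\mathcal D_u$ be the event that $u$ is offered and declined in stage $g$. It implies $u\in\mathcal B_{k(u)}$, and it depends only on the past, the player's coins and the sets up to $\mathcal B_{k(u)}$. Under $\mathbb P_g$ given $v_i=u$, those sets have their $\mathbb P_0$-law conditioned on $u\in\mathcal B_{k(u)}$. Hence

$$\frac1{20}\ge\mathbb P_g(\mathcal D_{v_i})=\mathbb E_0\sum_u\pi(u)2^{k(u)}\mathbf 1_{\mathcal D_u}\ge\frac12\Big(\mathbb P_0(\text{no acceptance in }g)-\frac15\Big).$$

Under $\mathbb P_0$, every stage thus has an acceptance with probability at least $7/10$.

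Call a stage *light* if its arm was drawn at most $10n$ times before it. There are at most $G$ draws in all, so at most $G/10$ stages are not light. Apply (6) to $\Psi=\pi(u)\mathbf 1_{\rm light}$. Since $e^{40n\eta^2}\le\sqrt M$ and $\sum_u\pi(u)^2\le1$,

$$\mathbb E_0[\pi(v_i)\mathbf 1_{\rm light}]\le\frac1M\sum_u\Big(\sqrt M\,\mathbb E_0[\pi(u)^2\mid v_i=1]\Big)^{1/2}\le M^{-1/4}.$$

By (7), a stage is light and has $v_i\in\mathcal C$ with probability at most $81M^{-1/4}\le1/10$. The expected number of bad acceptances is therefore at least $(0.7-0.1-0.1)G=G/2$. But the player's guarantee bounds it by $G/4+G/20$. □

**Theorem 5.5** *Let $d\ge2$, $N_T\ge5$, $|A|\ge2$, $\gamma\ge1/2$, $\epsilon\le cH$ and $\delta\le1/500$.*

*(a) A deterministic agent with sample complexity $N$ on the diagonal class has*

$$N\ge c\,\frac{KH^3L}{\epsilon^2}\Big(d+\ln\frac{KL}\delta\Big).$$

*On the full class, it also has $N\ge cKd^2H^3/\epsilon^2$.*

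*(b) Let $\ell=\lceil C\ln(KpH/\epsilon)\rceil$, and suppose that $\ell\le H$ and $\ell\epsilon\le cH$. On either class, even when restricted to positive definite covariances, a randomized agent with sample complexity $N$ has*

$$N\ge c\,\frac{KpH^3}{\epsilon^2\ell^2}.$$

**Proof** In (a), take $\ell=1$. In both parts, set $\eta=2^{16}\ell\epsilon/(c_0H)$, which is at most $1/10$ for small $c$.

For (a), Lemma 5.1(a) and Lemma 5.3 with $\delta'=2\delta$ give

$$N>\frac{HGn}{16}\ge c\,\frac{K'SH^3}{\epsilon^2}\ln\frac{K'SM}{2\delta}.$$

The first family of Lemma 5.2, with $S=1+\lfloor\log_{81}H\rfloor\ge L/6$, gives the first bound. The second family gives the other.

For (b), take $S=1$ and $cp\le\ln M\le p$. Use Lemma 5.4 if $M\ge810^4$, and otherwise use Lemma 5.3 with $\delta'=1/200$. In either game, the budget $m$ is at least $cKp/\eta^2$, and both $m$ and $T$ are $O((KpH/\epsilon)^2)$.

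Suppose that an agent has sample complexity $Hm/2$. If the constant in $\ell$ is large enough, then $T\nu2^{-\ell}\le1/1000$. Lemma 5.1(b) then gives a player that wins with budget $m$ with probability at least $199/200$ on every instance, a contradiction. □

## 6 CONCLUSION

Typed offset MDPs can be learned with $\tilde O(KpH^3/\epsilon^2)$ mistakes, whatever the scale or conditioning of their dynamics. In the range of Theorem 5.5, the minimax sample complexity of deterministic agents on the diagonal class is

$$\Theta\!\left(\frac{KH^3\ln(eH)}{\epsilon^2}\Big(d+\ln\frac{K\ln(eH)}\delta\Big)\right).$$

On the full class, our bounds for deterministic agents differ by a factor of at most $O(\ln(eH))$. For randomized agents they differ by logarithmic factors, provided the horizon is at least logarithmic. We have not closed these gaps.

The hard instances have irregular rewards and type maps, and one coordinate with no noise or very little. Smooth, well-conditioned worlds may be easier, and their sample complexity remains open.
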